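# The Reach and Limit of Moment Matching for Permutation Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Two lists of $n$ numbers in $[-1,1]$ share their first $m-1$ moments. Each list is shuffled uniformly and observed through noise. We determine how far apart the two resulting laws can be. The noise is Gaussian, or comes from a Poisson number of binary labels per entry with mean much larger than $\ln n$. For fixed signal strength $\sigma$, $m\to\infty$ and $m=o(n)$, the largest total-variation distance and the largest Hellinger distance both equal

$$e^{o(m)}\min\Big\{1,\ \frac{n(\sigma/2)^m}{\sqrt{m!}}\max_{1\le r\le m}r^{m/2}\binom nr^{-1/2}\Big\}.$$

The term $r=1$ is the rate for independent sampling, and it governs up to $m=\log_2n$. A sequence of transitions follows. For $m\gg\ln n$ the decay is no longer factorial: each moment contributes only a factor $\sigma/(2\sqrt{\ln(n/m)})$. Wang et al. (2026) leave open an affinity estimate of this kind, and their no-margin lower bounds for learning drift from labeled windows depend on it. We obtain those lower bounds unconditionally, up to logarithmic factors, and locate the range in which their degree-tuning rule holds for all matched lists.

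## 1 Introduction

The operator of a frozen model holds $K$ historical windows, each with $k$ labels, and wants to know how large the drift typically is. Wang et al. (2026) call the resulting quantity the *wall*. They assume that the mean drift magnitude follows one response curve in every window.

That assumption obstructs the usual lower-bound argument, which draws the drift heights on $n$ cells independently from one of two moment-matched priors. Independent heights make the mean magnitude fluctuate between windows. Shuffling a fixed list removes the fluctuation, but it also removes the product structure that makes the two hypotheses easy to compare. The missing comparison is their gap (2c). Their program uses the value suggested by independence, a squared distance of about $n/m!$ when $m$ is the first unmatched degree.

We ask: *how much of the protection given by matched moments survives when independent sampling is replaced by shuffling?* The answer, at fixed signal strength and for $1\ll m\ll n$, has three parts.

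1. **What shuffling exposes.** A statistic involving $r$ cells at a time can spread the first unmatched moment over those cells. We construct lists and tests that exploit this. They improve on the independent-sampling rate once $m$ exceeds $\log_2n$ by a constant factor (Section 4).
2. **What it still hides.** No test does better, for any matched lists, up to a factor $e^{o(m)}$. This bound holds in Hellinger distance, so it extends to many windows without loss (Section 5).
3. **What follows for the wall.** A uniform bound of the form $nC^m/m!$ on the squared Hellinger distance holds exactly when $m=O(\ln n)$. This range covers polynomially many windows and gives the no-margin lower bounds that were conditional on gap (2c) (Section 6).

Section 2 discusses earlier work, and Section 3 fixes the setting.

## 2 Related Work

*Moment Matching under Independence.* Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) use moment-matched product priors to bound the risk of estimating non-smooth functionals. Wu and Yang (2020) develop the comparison of Gaussian mixtures through their moments. The factorial decay in these works is a one-coordinate estimate, which independence then extends to $n$ coordinates.

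*Permutation Mixtures.* The closest work is Han and Niles-Weed (2024). They show that a permutation mixture has bounded $\chi^2$ divergence from the product of its marginals, and they explain why directly summing multivariate moment differences can fail. Liang and Han (2025) sharpen that comparison. At fixed signal strength this divergence generally does not tend to zero, so passing through the product laws cannot show that two permutation mixtures are close.

We borrow four tools from Han and Niles-Weed: the centered expansion, its complex-Gaussian representation, a spectral-gap bound, and a bound on elementary symmetric polynomials. The additional steps here are to resum the *difference* of two expansions, to vary the reference law so as to control Hellinger distance, and to construct matching tests.

*Permanents.* Combining matrix scaling with the van der Waerden inequality is the method of Linial, Samorodnitsky and Wigderson (2000). Approximating a logarithm by a polynomial in a zero-free region is the theme of Barvinok (2016). Both ideas enter Section 5.

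*The Wall.* Wang et al. (2026) report that the first band of their affinity estimate is proved and that its resummation is open. We work from the description in their main text and have not consulted the online appendix containing its exact formulation. Our theorem covers all uniformly shuffled matched lists, and Section 6 builds its own admissible family, so no step depends on that appendix.

## 3 Setting and Conventions

*Channels.* A cell of height $v\in[-1,1]$ produces an observation with density $p_v$.

- In the **Gaussian channel**, $X\sim N(\sigma v,1)$.
- In the **label channel**, $X=(N_+,N_-)$ consists of independent Poisson counts with means $\lambda(1\pm hv)/2$, where $h=\sigma/\sqrt\lambda$.

In both cases $p_\theta(x)$ extends to an entire function of $\theta$, with $\int p_\theta=1$.

*Mixtures.* For $a\in[-1,1]^n$, put

$$P_a(x)=\frac1{n!}\sum_{\pi\in S_n}\prod_{j=1}^np_{a_{\pi(j)}}(x_j),\qquad q_a=\frac1n\sum_ip_{a_i}.$$

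Lists $a,b$ are *matched* if $\sum_i a_i^\nu=\sum_i b_i^\nu$ for $1\le\nu<m$. We write $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$, so that $\mathrm{TV}\le H$.

### 3.1 Standing Assumptions

- **(S1)** The signal strength $\sigma>0$ is fixed.
- **(S2)** As $n\to\infty$, $m\to\infty$ and $m/n\to0$.
- **(S3)** In the label channel, $\lambda/\ln n\to\infty$.

*Notation.* Let $e_r$ be the elementary symmetric polynomial of degree $r$, and let $(n)_r=n!/(n-r)!$. Define

$$\Lambda_r=\frac{n(\sigma/2)^m}{\sqrt{m!}}\,r^{m/2}\binom nr^{-1/2},\qquad\Lambda=\max_{1\le r\le m}\Lambda_r.$$

Let $r_*$ be a maximizer, and set

$$L=\ln(n/m),\qquad\tau=m/r_*,\qquad u=m\tau^{1/4},\qquad\rho=\sqrt{u/n}.$$

Inequalities hold for large $n$, uniformly over the lists. Constants $c,C>0$ may depend on $\sigma$ and on a fixed auxiliary $\varepsilon\in(0,1)$.

### 3.2 Three Elementary Facts

**Lemma 3.1 (The dominant order).** *We have $\min\{m,L/3\}\le\tau\le2L$, $\binom n{r_*}\le ne^{3m}$, and $\Lambda^2\ge(c/\tau)^m$. Consequently $\tau\to\infty$, $u=o(n)$, and $e^{-u}\le\Lambda^2$.*

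*Proof.* Write $r=r_*$. If $r\ge2$, then $\Lambda_r\ge\Lambda_{r-1}$ gives

$$\frac n{2r}\le\frac{n-r+1}r\le\Big(\frac r{r-1}\Big)^m\le e^{2\tau}.$$

Hence $\tau\ge L/3$ and $\binom nr\le(en/r)^r\le e^{3m}$. If $r=1$, then $\tau=m$ and $\binom nr=n$.

In either case $r<m$. The inequality $\Lambda_r\ge\Lambda_{r+1}$ gives $2^\tau\le(1+1/r)^m\le n/r=\tau e^L$, so $\tau\le2L$. The bound on $\Lambda$ follows from $m!\le m^m$. ∎

**Lemma 3.2 (Channel properties).** *Both channels satisfy the following for all $v\in[-1,1]$.*

1. *For complex $\theta$, $\int|p_\theta|^2/p_v\le\exp(\sigma_1^2|\theta-v|^2)$, where $\sigma_1\to\sigma$.*
2. *There is $U(x)\ge0$ with $|p_\theta/p_{\theta'}|\le e^U$ for $|\theta|,|\theta'|\le2$, and $\mathbb E_ve^{tU}\le e^{Ct^2}$ for $1\le t\le3\sqrt{\ln n}$.*
3. *There is a statistic $g$ of constant modulus $B=e^{(1+o(1))\tau/2}$ with $\mathbb E_vg=e^{\mathrm i\sigma\sqrt\tau v}$.*

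*Proof.* For the Gaussian channel, take $\sigma_1=\sigma$, $U=4\sigma|x|+4\sigma^2$, and $g=e^{\mathrm i\sqrt\tau x+\tau/2}$.

For one Poisson count with complex mean $\mu$ and positive reference mean $\mu_0$, the integral in (1) equals $\exp(|\mu-\mu_0|^2/\mu_0)$. Thus $\sigma_1^2=\sigma^2/(1-h^2)$ works for the label channel.

Since $p_\theta/p_0=(1+h\theta)^{N_+}(1-h\theta)^{N_-}$, we can take $U=4h|N_+-N_-|+8h^2(N_++N_-)$. Its moment bound follows from the Poisson generating function, because $th\to0$. Finally, take $g=\exp\{\mathrm i\vartheta(N_+-N_-)+\lambda(1-\cos\vartheta)\}$ with $\vartheta=\arcsin\sqrt{\tau/\lambda}$. ∎

**Lemma 3.3 (Matched sums).** *If $a,b$ are matched, $F$ is entire, and $R\ge2$, then*

$$\Big|\sum_iF(a_i)-\sum_iF(b_i)\Big|\le6n(2R-1)^{-m}\max_{|\theta|\le R}|F(\theta)|.$$

*Proof.* The disc contains the Bernstein ellipse with parameter $R+\sqrt{R^2-1}\ge2R-1$. The Chebyshev coefficient of $F$ of degree $\nu$ is therefore at most $2(2R-1)^{-\nu}\max|F|$ in modulus. Degrees below $m$ cancel, and the rest form a geometric series. ∎

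## 4 The Anatomy of the Distance

**Theorem 4.1 (Sharp comparison).** *Under (S1)–(S3), in either channel,*

$$\sup_{a,b\ \mathrm{matched}}\mathrm{TV}(P_a,P_b)\qquad\text{and}\qquad\sup_{a,b\ \mathrm{matched}}H(P_a,P_b)$$

*both equal $e^{o(m)}\min\{1,\Lambda\}$.*

The first two terms have a simple reading. The term $\Lambda_1$ measures a change in the mean of a sum $\sum_jg(X_j)$. The term $\Lambda_2$ measures a change in its variance. Under shuffling, that variance involves $\sum_i(\mathbb E_{a_i}g)^2$, and squaring doubles the frequency at which the list is probed. Doubling the frequency gains $2^{m/2}$, while using the variance forfeits $\sqrt n$.

We prove the lower bound in Section 4.2 and the upper bound in Section 5.

### 4.1 Three Regimes

**Corollary 4.2.** *Assume (S1)–(S3).*

1. *If $m\le\log_2n$, then $\Lambda=e^{o(m)}\Lambda_1$.*
2. *If $m/\ln n\to x\in(0,\infty)$, then*
$$\Lambda^2/\Lambda_1^2=n^{\max_{r\in\mathbb N}(x\ln r-r+1)+o(1)}.$$
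*Order $r+1$ overtakes order $r$ at $x=1/\ln(1+1/r)$.*
3. *If $m/\ln n\to\infty$, then*
$$\Lambda=\Big(\frac{(1+o(1))\,\sigma}{2\sqrt{\ln(n/m)}}\Big)^m.$$

*In particular, $\sup H^2\le nC^m/m!$ holds for some constant $C$ if and only if $m=O(\ln n)$.*

*Proof.* If $m=O(\ln n)$, Lemma 3.1 shows that $r_*$ is bounded. For bounded $r$ we have $\Lambda_r^2/\Lambda_1^2\asymp r^mn^{1-r}$. This gives (2) and the factorial bound. It also gives (1), since $r\le2^{r-1}$.

If $m/\ln n\to\infty$, then for $r=o(m)$ Stirling's formula gives

$$\Lambda_r^2=e^{o(m)}(\sigma/2)^{2m}(er/m)^me^{-rL}.$$

The last two factors have maximal product $L^{-m}$, at $r=m/L$. Rounding $r$ costs at most $e^L=e^{o(m)}$. This proves (3), which rules out the factorial bound along any subsequence with $m/\ln n\to\infty$. ∎

For comparison, independent sampling satisfies $H(q_a^{\otimes n},q_b^{\otimes n})\le e^{o(m)}\Lambda_1$ in all three regimes; see (5.3).

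### 4.2 Lists and Tests That Attain the Rate

*Proof of the lower bound in Theorem 4.1.* Write $r=r_*$, $\omega=\sigma\sqrt\tau$, and $M=\binom nr^{1/2}e^{m/2}$.

*Step 1: the lists.* Let $a$ contain $\lfloor n/m\rfloor$ copies of each $\cos(2\pi j/m)$, $1\le j\le m$. Let $b$ contain as many copies of each $\cos((2j-1)\pi/m)$. Pad both with zeros.

The Chebyshev polynomials of degrees $1,\dots,m-1$ sum to zero over each set of $m$ nodes. The polynomial of degree $m$, whose leading coefficient is $2^{m-1}$, sums to $m$ and $-m$ respectively. Thus $ta,tb$ are matched for every $t\in[0,1]$, and

$$\sum_ia_i^m-\sum_ib_i^m\ge n2^{-m}.$$

*Step 2: the statistic.* Take $g$ from Lemma 3.2 and put

$$\mu(t)=\frac1n\sum_ie^{\mathrm i\omega ta_i},\qquad Y_j=g(X_j)-\mu(t),\qquad W=e_r(Y_1,\dots,Y_n).$$

Because $e_r$ is symmetric and multilinear, the means of $W$ under $P_{ta}$ and $P_{tb}$ differ by

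$$\Delta(t)=e_r\big((e^{\mathrm i\omega ta_i}-\mu(t))_i\big)-e_r\big((e^{\mathrm i\omega tb_i}-\mu(t))_i\big).$$

This function is entire in $t$. Symmetric polynomials of degree below $m$ agree on $a$ and $b$. Hence, when $\Delta$ is expanded in powers of $\mu(t)$, every coefficient is $O(t^m)$. It follows that $\Delta(t)=\Delta_mt^m+O(t^{m+1})$, and that we may replace $\mu(t)$ by $\mu(0)=1$ to compute $\Delta_m$.

After this replacement, all power sums of the arguments are $O(t)$, and their differences between the two lists are $O(t^m)$. In Newton's formula for $e_r$, only the term linear in the $r$th power sum can therefore contribute. So

$$|\Delta_m|=\frac{\omega^m}r\,\frac{\operatorname{Surj}(m,r)}{m!}\Big(\sum_ia_i^m-\sum_ib_i^m\Big),$$

where $\operatorname{Surj}(m,r)=m!\,[y^m](e^y-1)^r$ counts surjections. It is at least $r!\,r^{m-r}\ge e^{-r}r^m$. Since $r=o(m)$ and $\omega r=\sigma\sqrt{mr}$,

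$$|\Delta_m|\ge e^{-o(m)}\frac{n(\omega r/2)^m}{m!}=e^{-o(m)}M\Lambda.\tag{4.1}$$

*Step 3: higher terms cannot cancel everywhere.* Let $R=m/(\omega r)=\sqrt\tau/\sigma$, which tends to infinity. On $|t|=R$, Lemma 3.1 gives

$$|\Delta(t)|\le2^{r+1}\binom nre^m\le nC^m.$$

By (4.1), $|\Delta_m|R^m\ge nC^{-m}$. Thus $\Phi(t)=\Delta(t)/(\Delta_mt^m)$ satisfies $\Phi(0)=1$ and $|\Phi|\le C^m$ on $|t|\le R$.

The Taylor polynomial of $\Phi$ of degree $\lfloor\varepsilon m\rfloor$ approximates it on $[0,1]$ within $2C^mR^{-\varepsilon m}$. By Chebyshev's extremal inequality, a polynomial of this degree with value $1$ at zero has modulus at least $(\varepsilon/4)^{\varepsilon m}$ somewhere on $[1-\varepsilon,1]$. As $R\to\infty$, some $t$ in that interval satisfies

$$|\Delta(t)|\ge e^{-o(m)}c_\varepsilon^mM\Lambda,\qquad c_\varepsilon=(1-\varepsilon)(\varepsilon/4)^\varepsilon.\tag{4.2}$$

*Step 4: from means to total variation.* Fix this $t$. Given the permutation, the $Y_j$ are independent and bounded by $2B$. Their sum has variance at most $nB^2$, and its mean does not depend on the permutation. Under $P_{ta}$ the mean is zero. If its modulus under $P_{tb}$ exceeds $10B\sqrt n$, Chebyshev's inequality gives $\mathrm{TV}\ge1/2$ and we are done.

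Otherwise, apply Cauchy's estimate to $\prod_j(1+\zeta Y_j)$ at radius $s=\sqrt{r/n}/(2B)$. Using $|1+y|\le e^{\operatorname{Re}y+|y|^2/2}$, we obtain

$$|W|\le(4eB^2n/r)^{r/2}\exp\Big(s\Big|\sum_jY_j\Big|\Big).$$

The first factor is at most $e^{o(m)}M$. By Hoeffding's lemma, the second has $L^p$ norm at most $Ce^{Cpr}$ under either law. Take $p=\sqrt\tau$, so that $pr=o(m)$. Hölder's inequality gives

$$|\Delta(t)|\le e^{o(m)}M\,\big(2\,\mathrm{TV}(P_{ta},P_{tb})\big)^{1-1/p}.$$

Lemma 3.1 gives $\Lambda^{1/(p-1)}\ge e^{-o(m)}$. Together with (4.2), this yields $\mathrm{TV}\ge e^{-o(m)}c_\varepsilon^m\Lambda$. Finally, $c_\varepsilon\to1$ as $\varepsilon\to0$. ∎

## 5 The Boundary: What No Test Can Exceed

Fix matched lists $a,b$ and fix $\varepsilon$. We show that $H(P_a,P_b)\le e^{2\varepsilon m+o(m)}\Lambda$. Since $H\le\sqrt2$, we may assume

$$\Lambda\le e^{-2\varepsilon m}.\tag{5.1}$$

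A *weight vector* is a positive vector $w$ with $\sum_iw_i=n$ and $\|w-1\|_\infty\le C_1\rho$. The constant $C_1$ is fixed by Proposition 5.2. Put $q_w=n^{-1}\sum_iw_ip_{a_i}$.

*Proof idea.* We first bound the squared difference of the mixtures against each product law $q_w^{\otimes n}$. A Gaussian representation turns each mixture into a product over its list. The logarithm of that product is a sum, to which Lemma 3.3 applies. We then show that a small family of these product laws bounds $P_a$ from below, outside a negligible event.

### 5.1 Resumming the Difference

**Proposition 5.1.** *Under (S1)–(S3) and (5.1), uniformly over weight vectors,*

$$\Big(\prod_iw_i\Big)\int\frac{(P_a-P_b)^2}{q_w^{\otimes n}}\le e^{2\varepsilon m+o(m)}\Lambda^2.$$

*Proof. Step 1: a Gaussian entire function.* Put $\psi_\theta=p_\theta/q_w-1$. Convexity of $y\mapsto1/y$ and Lemma 3.2 give

$$\|\psi_\theta\|_{L^2(q_w)}^2\le\exp\{\sigma_1^2(|\theta|+1)^2\}.$$

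Map $L^2(q_w)$ linearly and isometrically into a space of centered circular complex Gaussian variables. Let $z(\theta)=\sum_\nu z_\nu\theta^\nu$ be the image of $\psi_\theta$.

Set $\beta=e^\varepsilon\sigma$ and $S^2=\sum_\nu\nu!\,\beta^{-2\nu}|z_\nu|^2$. Parseval's identity on circles gives

$$\mathbb ES^2\le\int_0^\infty\beta^2e^{-\beta^2y+\sigma_1^2(\sqrt y+1)^2}dy\le C.$$

The variable $S^2/\mathbb ES^2$ is a convex combination of standard exponential variables. Jensen's inequality and Cauchy–Schwarz therefore give

$$\mathbb Ee^{cS^2}\le2,\qquad|z(\theta)|\le Se^{\beta^2|\theta|^2/2}.$$

Let $\delta_\nu=\sum_iz(a_i)^\nu-\sum_iz(b_i)^\nu$ and $\nu_0=4r_*$. For $\nu\le\nu_0$, apply Lemma 3.3 at radius $\sqrt{m/\nu}/\beta$, which tends to infinity uniformly. This gives

$$|\delta_\nu|\le A_\nu S^\nu,\qquad A_\nu=e^{\varepsilon m+o(m)}\binom n\nu^{1/2}\Lambda_\nu.\tag{5.2}$$

For $\nu>\nu_0$, keep the radius used for $\nu_0$. Then $|\delta_\nu|\le A_{\nu_0}S^\nu e^{(\nu-\nu_0)\tau/8}$.

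The case $w\equiv1$, $\nu=1$ gives, without using (5.1),

$$n\chi^2(q_b\|q_a)=\mathbb E|\delta_1|^2/n\le e^{2\varepsilon m+o(m)}\Lambda_1^2.\tag{5.3}$$

Under (5.1), the right side is at most one and $A_1\le\sqrt n$.

*Step 2: the expansion.* Expand

$$P_a/q_w^{\otimes n}=\mathbb E_\pi\prod_j\big(1+\psi_{a_{\pi(j)}}(x_j)\big)$$

over subsets of coordinates. Terms on different subsets are orthogonal, because each $\psi_v$ has mean zero. On a fixed subset of size $r$, the terms for $a$ and $b$ have inner product

$$\frac{r!}{(n)_r^2}\sum_{|I|=|J|=r}\operatorname{perm}\big(\langle\psi_{a_i},\psi_{b_j}\rangle\big)_{I\times J}=\frac{r!}{(n)_r^2}\,\mathbb E\big[e_r(z(a))\overline{e_r(z(b))}\big],$$

by Wick's formula. The same holds for the pairs $(a,a)$ and $(b,b)$. Hence

$$\int\frac{(P_a-P_b)^2}{q_w^{\otimes n}}=\sum_{r=1}^n\frac{\mathbb E|e_r(z(a))-e_r(z(b))|^2}{(n)_r}.\tag{5.4}$$

*Step 3: two majorants.* Put $V=n^{-1}\sum_iw_i|z(a_i)|^2$ and $\Gamma_{ij}=\int p_{a_i}p_{a_j}/q_w$. By Cauchy–Schwarz, Jensen's inequality and Lemma 3.2,

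$$\Gamma_{ij}\ge\Big(\int\sqrt{p_{a_i}p_{a_j}}\Big)^2\ge\Big(\int p_{a_i}^2/p_{a_j}\Big)^{-1}\ge c.$$

The reversible Markov kernel $\Gamma_{ij}w_j/n$ thus dominates $c$ times its stationary law. Consequently the covariance matrix $\sqrt{w_iw_j}(\Gamma_{ij}-1)/n$ has eigenvalues in $[0,1-c]$. Its trace is bounded. Diagonalizing it shows that $\mathbb Ee^{(1+4\kappa)V}\le C$ for some constant $\kappa\in(0,1)$.

Let $F_a(\zeta)=\prod_i(1+\zeta z(a_i))$, and define $F_b$ likewise. Since $\sum_iw_iz(a_i)=0$, the arithmetic–geometric mean inequality gives

$$\Big(\prod_iw_i\Big)|F_a(\zeta)|^2\le(1+|\zeta|^2V)^n.\tag{5.5}$$

We also need a cruder bound that covers both lists. The unweighted average of $z$ over either list has modulus at most $C\rho S$, because $\|w-1\|_\infty\le C_1\rho$ and $A_1\le\sqrt n$. The average of $|z|^2$ over either list is at most $V+o(1)S^2$. For $b$, this uses Lemma 3.3 with $F(\theta)=z(\theta)\overline{z(\bar\theta)}$ and $R=2$.

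By Hölder's inequality, we can choose $c_0>0$ so that $V'=V+2c_0S^2$ satisfies $\mathbb Ee^{(1+2\kappa)V'}\le C$. Apply the arithmetic–geometric mean inequality again, and bound the linear term by $O(\rho^2)+c_0|\zeta|^2S^2$. This gives

$$|F_a(\zeta)|^2,\ |F_b(\zeta)|^2\le e^{Cu}(1+|\zeta|^2V')^n.\tag{5.6}$$

*Step 4: high orders.* Cauchy's estimate applied to (5.6) gives, for either list,

$$|e_r|^2\le e^{Cu}\frac{n^n}{r^r(n-r)^{n-r}}(V')^r\le e^{Cu}(n+1)\binom nr(V')^r.$$

Also $\mathbb E(V')^r/r!\le C(1+2\kappa)^{-r}$. The terms of (5.4) with $r>\kappa n/(1+\kappa)$ therefore sum to at most $e^{Cu-cn}\le e^{-u}$.

*Step 5: the remaining orders.* Put $s^2=(1+\kappa)/n$. For the remaining $r$ we have $1/(n)_r\le s^{2r}$. Homogeneous polynomials of different degrees in circular Gaussian variables are orthogonal. These terms therefore sum to at most

$$\mathbb E|F_a(s)-F_b(s)|^2.$$

By (5.6), the event $S^2>m\sqrt\tau$ contributes at most $C\exp(Cu-2\kappa c_0m\sqrt\tau)\le e^{-u}$.

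On the complementary event, for $\nu\le\nu_0$,

$$(sS)^\nu\binom n\nu^{1/2}\le(2em\sqrt\tau/\nu)^{\nu/2}\le(e\tau^{3/2}/2)^{2m/\tau}=e^{o(m)}.$$

Moreover, $sSe^{\tau/8}\le\sqrt2\,\tau^{1/4}e^{-L/4}\to0$, so the bounds for $\nu>\nu_0$ form a geometric series. By (5.2) and (5.1),

$$\Xi:=\sum_{\nu\ge1}s^\nu|\delta_\nu|/\nu\le e^{\varepsilon m+o(m)}\Lambda\le1.$$

On this event $s|z|<1$ throughout $[-1,1]$. Expanding the logarithm of each factor gives $|F_a(s)-F_b(s)|\le2\Xi|F_a(s)|$. By (5.5), $(\prod_iw_i)\,\mathbb E|F_a(s)|^2\le C$. Since $\prod_iw_i\le1$ and $e^{-u}\le\Lambda^2$, the proposition follows. ∎

### 5.2 A Small Family of Reference Laws

We use two classical theorems. Every positive square matrix can be made doubly stochastic by positive row and column scalings (Sinkhorn, 1964). Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ (Egorychev, 1981; Falikman, 1981).

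**Proposition 5.2.** *Under (S1)–(S3) and (5.1), there are a set $\mathcal W$ of $e^{o(m)}$ weight vectors and an event $\mathcal G$ such that $P_a(\mathcal G^c)+P_b(\mathcal G^c)\le Ce^{-u}$ and, for $x\in\mathcal G$,*

$$P_a(x)\ge e^{-2\varepsilon m-1}\min_{w\in\mathcal W}\frac{q_w^{\otimes n}(x)}{\prod_iw_i}.$$

*Proof. Step 1: the event.* Call coordinate $j$ *exceptional* if $U(x_j)>L/4$. For such $j$, put $G_j\equiv1$ and $U_j=0$. For the others, put $G_j(\theta)=p_\theta(x_j)/q_a(x_j)$ and $U_j=U(x_j)$. In both cases

$$\frac1n\sum_iG_j(a_i)=1,\qquad e^{-U_j}\le|G_j(\theta)|\le e^{U_j}\quad(|\theta|\le2).$$

Let $\mathcal G$ be the event on which

$$\sum_{j\text{ exceptional}}U(x_j)\le\varepsilon m,\qquad\frac1n\sum_je^{U_j}\le C,\qquad\sup_{|\theta|\le3/2}\Big|\frac1n\sum_jG_j(\theta)-1\Big|\le C\rho.$$

To bound its probability, condition on the permutation. With $t=\sqrt\tau$, Lemma 3.2 gives

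$$\mathbb E_v\exp\big(tU\mathbf 1\{U>L/4\}\big)\le1+e^{-tL/4+4Ct^2}\le1+e^{-L}.$$

The first condition thus fails with probability at most $e^{m-\varepsilon m\sqrt\tau}\le e^{-u}$.

The summands in the other two conditions have bounded variance and modulus at most $e^{L/4}$. By Bernstein's inequality in moment form, each centered sum has $L^u$ norm at most $C(\sqrt{nu}+ue^{L/4})\le Cn\rho$. Cauchy's formula on $|\theta|=2$ and Minkowski's inequality extend this bound to the supremum over $|\theta|\le3/2$.

It remains to locate the means. Under $P_a$, the mean of $n^{-1}\sum_jG_j(\theta)$ differs from one by at most $2\,\mathbb E_{q_a}[e^U;U>L/4]\le Ce^{-L}$. Under $P_b$, it moves by at most $C/\sqrt n$, by (5.3) and Cauchy–Schwarz. Both errors are $O(\rho)$. Markov's inequality now gives failure probability at most $Ce^{-u}$.

*Step 2: the scaling is close to one.* Fix $x\in\mathcal G$. Choose positive $w_i,t_j$, with $\sum_iw_i=n$, such that $\Pi_{ji}=w_iG_j(a_i)/(nt_j)$ is doubly stochastic. Then

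$$t_j=\frac1n\sum_iw_iG_j(a_i),\qquad\frac1{w_i}=f(a_i),\qquad f(\theta):=\frac1n\sum_j\frac{G_j(\theta)}{t_j}.$$

Let $w_-\le1\le w_+$ be the extreme weights. Every $t_j$ lies in $[w_-,w_+]$. On $\mathcal G$, at least half the rows satisfy $G_j\ge c$ on $[-1,1]$. For these rows,

$$c+(1-c)w_-\le t_j\le c+(1-c)w_+.$$

Evaluating $w_if(a_i)=1$ at the two extreme weights gives

$$1\ge1-C\rho+\tfrac{c^2}2(1-1/w_+),\qquad1\le1+C\rho-\tfrac{c^2}2(1-w_-).$$

Hence $\|w-1\|_\infty\le C_1\rho$ for a constant $C_1$. The same bound holds for the $t_j$, so $|f-1|\le C\rho$ on $|\theta|\le3/2$.

*Step 3: discretization.* The Taylor coefficients of $f-1$ are at most $C\rho(2/3)^\nu$ in modulus. To specify $f$ on $[-1,1]$ within $c/\sqrt n=c\rho/\sqrt u$, it suffices to round $O(\ln u)$ coefficients, each to one of $u^{O(1)}$ values.

The scalings arising from $x\in\mathcal G$ therefore fall into $\exp(O(\ln^2u))$ classes, within each of which $\|\ln w-\ln w'\|_\infty\le n^{-1/2}$. Let $\mathcal W$ contain one member of each class. Since $u\le m^2$, its size is $e^{o(m)}$.

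Let $w'$ represent the class of $w$, and put $t_j'=n^{-1}\sum_iw_i'G_j(a_i)$. Hoeffding's lemma gives

$$\ln\frac{t_j'}{t_j}=\ln\sum_i\Pi_{ji}\frac{w_i'}{w_i}\le\sum_i\Pi_{ji}\ln\frac{w_i'}{w_i}+\frac1{2n}.$$

Sum over $j$, using that the columns of $\Pi$ sum to one. Together with the permanent bound, this yields

$$\frac{\operatorname{perm}(G_j(a_i))}{n!}\ge\frac{\prod_jt_j}{\prod_iw_i}\ge e^{-1/2}\frac{\prod_jt_j'}{\prod_iw_i'}.$$

Finally, restore the exceptional rows. The first condition in $\mathcal G$ gives

$$\frac{P_a(x)}{q_a^{\otimes n}(x)}\ge e^{-\varepsilon m}\frac{\operatorname{perm}(G_j(a_i))}{n!},\qquad\prod_jt_j'\ge e^{-\varepsilon m}\frac{q_{w'}^{\otimes n}(x)}{q_a^{\otimes n}(x)}.$$

Combining the last two displays proves the claim. ∎

*Proof of the upper bound in Theorem 4.1.* By the two propositions,

$$\begin{aligned}
H^2(P_a,P_b)&\le Ce^{-u}+\int_{\mathcal G}\frac{(P_a-P_b)^2}{P_a}\\
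&\le Ce^{-u}+e^{2\varepsilon m+1}\sum_{w\in\mathcal W}\Big(\prod_iw_i\Big)\int\frac{(P_a-P_b)^2}{q_w^{\otimes n}}\le e^{4\varepsilon m+o(m)}\Lambda^2.
\end{aligned}$$

Since $\varepsilon$ is arbitrary and $\mathrm{TV}\le H\le\sqrt2$, the theorem follows. ∎

## 6 Beyond One Window: Degree Tuning and the Wall

### 6.1 The Range of Degree Tuning

Suppose that $K$ windows use the same list, with independent shuffles and independent noise. Wang et al. choose the degree so that $m!\asymp nK$. The next result identifies when this choice protects every matched pair.

**Corollary 6.1.** *Assume (S1)–(S3), and let $T_K$ be the supremum of $\mathrm{TV}(P_a^{\otimes K},P_b^{\otimes K})$ over matched lists.*

1. *The least $K$ with $T_K\ge1/2$ is $e^{o(m)}\max\{1,\Lambda^{-2}\}$.*
2. *If $\sigma<2$, $m\le\log_2n$, and $K=O(m!/n)$, then $T_K\to0$.*
3. *If $m/\ln n\to\infty$ and $K\asymp m!/n$, then $T_K\to1$, however small the fixed $\sigma$ is.*

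*Proof.* For any pair, $1-e^{-KH^2/2}\le\mathrm{TV}(P_a^{\otimes K},P_b^{\otimes K})\le\sqrt K\,H$. Theorem 4.1 then gives (1). By Corollary 4.2, $K\sup H^2$ is at most $e^{o(m)}(\sigma/2)^{2m}$ in case (2). It is at least $e^{-o(m)}(\sigma^2m/(4eL))^m$ in case (3). ∎

For polynomially many windows, the rule gives $m=O(\ln n/\ln\ln n)$, which is within the range of (2). As a guarantee for all matched lists, it fails when $\ln K\gg\ln n\,\ln\ln n$ and $m=o(n)$.

### 6.2 The No-Margin Lower Bound

We use the following submodel of the setting of Wang et al. Covariates are $(\xi,t)\in[0,1]^d\times[0,1]$. The representation is $\xi$, and the frozen prediction is $1/2$. The source covariate law is uniform, and every window has the known density ratio $1/2+t$, which serves as its novelty index.

Window $j$ supplies $k$ i.i.d. labeled points with conditional mean $1/2+g_j(\xi)$. Each $g_j$ lies in a fixed $\alpha$-Hölder ball, satisfies $|g_j|\le1/4$, and is nonzero almost everywhere. The integral $\int|g_j|$ is the same in every window, including the target window. The wall is $D_{\rm cov}=2\int|g_j|$.

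Novelty is independent of $\xi$, so the response curve is exactly constant. The stationarity, shape, overlap and transversality conditions therefore hold, and there is no density-ratio error. No margin condition is imposed.

**Corollary 6.2.** *In this model, for large $k$ and $0\le\ln K\le k^{d/(4\alpha+2d)}$,*

$$\inf_{\hat D}\sup\mathbb E|\hat D-D_{\rm cov}|\ge c\,k^{-\alpha/(2\alpha+d)}\Big(\frac{\ln\ln k}{\ln(Kk)}\Big)^2,$$

*where $c>0$ depends only on $\alpha$, $d$ and the Hölder radius.*

*Proof.* Split $[0,1]^d$ into $n=\lceil k^{1/(2\alpha+d)}\rceil^d$ equal cubes. Put $\lambda=k/n$ and $h=\sigma/\sqrt\lambda$. Let $m$ be the least multiple of four above $10\ln(Kn)/\ln\ln n$. Then $m\le\sqrt n$.

*Lists.* Take $\lfloor n/m\rfloor$ copies of each node $\cos((\varphi+2\pi j)/m)$, $1\le j\le m$, and pad with ones. Use $\varphi=\pi$ for $a$ and $\varphi=\pi/2$ for $b$. The lists are matched and have no zero entries. The mean absolute value of the $m$ nodes is

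$$\frac{2\cos((\pi-\varphi)/m)}{m\sin(\pi/m)},$$

so the two lists differ in mean absolute value by at least $c/m^2$.

*Drifts.* Fix a smooth bump with values in $(0,1]$ on the open unit cube and zero outside it. In each window, shuffle the list independently. On a cube assigned the height $v$, let $g_j$ be $hv/2$ times the rescaled bump.

For small fixed $\sigma$, every realization belongs to the model. The wall is constant under each hypothesis, and its two values differ by at least $ch/m^2$.

*Indistinguishability.* Start from the label channel and give each label a random covariate in its cube. Keep the label with probability equal to the bump, and otherwise replace it by a fair coin. This generates a window with a Poisson$(k)$ number of points. That number has the same law under both hypotheses and is at least $k$ with probability at least $1/3$. Hence the squared Hellinger distance for exactly $k$ points is at most $3H^2(P_a,P_b)$.

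Lemma 3.1 gives $\tau\ge\sqrt{\ln n}$. By Theorem 4.1,

$$H(P_a,P_b)\le n(C/\sqrt\tau)^m\le n(\ln n)^{-m/5}\le n(Kn)^{-2}.$$

The total variation between the two $K$-window experiments thus tends to zero. Le Cam's two-point inequality completes the proof. ∎

For fixed or polynomially growing $K$, this gives the lower bounds in both conditional propositions of Wang et al., which are stated up to logarithmic factors.

## 7 Conclusion

At fixed signal strength, shuffling preserves the independent-sampling rate through $\log_2n$ matched moments, up to a factor $e^{o(m)}$. Beyond that point, statistics of increasing order take over. For $\ln n\ll m\ll n$, the decay per moment is set by $\ln(n/m)$ and no longer by $m$.

The results have four limitations. The factor $e^{o(m)}$ is undetermined. The upper bound concerns Hellinger and total-variation distance, and we make no claim about the $\chi^2$ divergence between the two mixtures. Growing signal strength and $m$ proportional to $n$ are not covered. Finally, Corollary 6.2 assumes no margin, and we do not claim that its logarithmic factor is optimal.
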